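\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemme}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\hP}{\widehat{\Psi}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\LARGE How much penalization does quantile regression need when the covariates are functions?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}

We consider the penalized spline estimator of Cardot, Crambes and Sarda for linear quantile regression on a random curve, with $k_n\to\infty$ knots and penalization parameter $\rho_n\to0$. Under their hypotheses, we determine its exact worst-case rate of mean squared prediction error for every such choice of $(k_n,\rho_n)$. When the penalty is small, this rate is slower than the usual sum of bias and variance terms. For a functional coefficient of smoothness $p$, the estimator is consistent in all models if and only if $n^{-3/2}+k_n^{-6p}=O(\rho_n)$. In particular, using fewer knots can only increase the penalty that is needed, and no growth rate of $k_n$ makes the unpenalized estimator consistent in all models, even with independent Gaussian errors.

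\paragraph{Key words} Functional data analysis, conditional quantiles, penalized splines, minimal penalty, exact rate of convergence.

\section{Introduction}

In many applications a scalar response $Y$ has to be predicted from a curve $X$, and the quantity of interest is a level that $Y$ exceeds with a prescribed probability. Cardot, Crambes and Sarda (2005) extended the regression quantiles of Koenker and Bassett (1978) to this situation. They write the conditional quantile as $\langle\Psi,X\rangle$ and estimate $\Psi$ by a spline with $k$ knots, adding to the empirical loss a roughness penalty with weight $\rho$. They ask very little of the curve: it is bounded, and its covariance operator is injective. For $\Psi$ of smoothness $p$, they obtain a squared prediction error of order $n^{-2p/(4p+1)}$.

Later works have obtained faster rates, mostly by assuming more about the law of $X$. Kato (2012) finds minimax rates for a principal component estimator when the eigenvalues decay polynomially. Li \textit{et al.} (2021) and Zhang \textit{et al.} (2024) do so for estimators in reproducing kernel Hilbert spaces. Sang, Shang and Du (2022) develop inference for a smoothed loss, assuming that the second and fourth moments of linear forms in $X$ are comparable. For penalized splines with a smooth robust loss, Kalogridis and Van Aelst (2019) obtain the bound $k/n+k^{-2p}+\rho$ in the empirical norm under conditions on the leverages, and they need an eigenvalue condition to pass to prediction.

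Cardot \textit{et al.} (2005) stress that the penalty is essential to their result, since it controls the inverse of an ill-conditioned design matrix. This raises a question: does the estimator itself need the penalty, and if so, how much? With a real covariate no penalty is needed, provided that $k$ grows slowly (He and Shi, 1994; see also Yoshida, 2012, and Huang and Su, 2021). With a bounded covariate in a Hilbert space, sufficient conditions are known. Kernel quantile regression is consistent in risk and in $L^1$ when $n\rho^2\to\infty$ (Christmann and Steinwart, 2007, K\"ohler, 2023), and ridge regression satisfies the usual bias and variance bound when $\rho$ is at least of order $1/n$ (Mourtada and Rosasco, 2022). We know of no necessary condition for the functional quantile estimator. Minimax lower bounds cannot provide one, because they do not depend on the tuning.

We answer this question under the original hypotheses. The smallest penalty which ensures consistency is of order
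$$ n^{-3/2}+k^{-6p}, $$
whatever the order of the quantile, the degree of the splines and the order of the penalized derivative. This comes with matching upper and lower bounds for the rate, which hold for all sequences $k\to\infty$ and $\rho\to0$ and contain no logarithmic factor. The lower bounds are obtained in models that do not depend on $n$.

Section \ref{sec2} recalls the estimator and section \ref{sec3} states the two theorems. Their consequences are discussed in section \ref{sec4}, and section \ref{sec5} contains the proofs.

\section{Construction of the estimator}\label{sec2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2([0,1])$. Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $X$ is a centered random element of $L^2([0,1])$ and $\E|Y|<\infty$. For a fixed $\alpha\in\,]0,1[$, we assume that
$$ Y=\langle\Psi,X\rangle+\epsilon,\qquad P(\epsilon\le0\mid X)=\alpha . $$

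Fix integers $q\ge m\ge1$. Let $\Sk$ be the space of splines of degree $q$ and class $C^{q-1}$ on the subdivision of $[0,1]$ into $k$ equal intervals; its dimension is $k+q$. With $l_\alpha(t)=|t|+(2\alpha-1)t$, the estimator $\hP$ is a minimizer over $u\in\Sk$ of
\begin{equation}\label{crit}
Q_n(u)=\frac1n\sum_{i=1}^n l_\alpha\big(Y_i-\langle u,X_i\rangle\big)+\rho\,\|u^{(m)}\|^2 .
\end{equation}
This is a convex quadratic program which is bounded below, so a minimizer exists. All our statements hold whichever minimizer is selected. Throughout, $k=k_n$ and $\rho=\rho_n\ge0$ are deterministic and satisfy
$$ k_n\to\infty,\qquad \rho_n\to0 . $$
No other restriction is imposed; for instance $k_n$ may exceed $n$.

Let $\Gamma u=\E(\langle u,X\rangle X)$ and $\|u\|_\Gamma^2=\langle\Gamma u,u\rangle$. We call $\|\hP-\Psi\|_\Gamma^2$ the \textit{prediction error}. It is the mean squared error of the estimated quantile at a new curve.

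\section{Convergence results}\label{sec3}

Fix $p=p'+\nu$, with $p'$ an integer, $\nu\in\,]0,1]$ and $m\le p\le q$. A \textit{model} is a law of $(X,Y)$ as in section \ref{sec2} which satisfies the four hypotheses of Cardot \textit{et al.} (2005):

\medskip

$(H.1)$ $\|X\|\le C_0$ almost surely, for some constant $C_0$.

$(H.2)$ $\Psi^{(p')}$ exists and is H\"older continuous with exponent $\nu$.

$(H.3)$ $\Gamma$ is injective on $L^2([0,1])$.

$(H.4)$ Given $X=x$, $\epsilon$ has a density $f_x$, with $\inf_x f_x(0)>0$ and
$$\lim_{e\to0}\ \sup_x|f_x(e)-f_x(0)|=0.$$

\noindent For $\rho_n>0$, we define $d_n=\min\big(k_n,\rho_n^{-1/(2m+1)}\big)$ and
\begin{equation}\label{rate}
r_n=\rho_n+\frac{1}{k_n^{3p}\sqrt{\rho_n}}+\frac{(d_n/n)^{3/2}}{\sqrt{\rho_n}}+\frac1{n^3\rho_n^2}.
\end{equation}
For $\rho_n=0$, the second term and $r_n$ are taken to be infinite.

\begin{thm}\label{thm1}
(i) If $\rho_n>0$, then $\|\hP-\Psi\|_\Gamma^2=O_P(r_n)$ in every model.

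(ii) Let $(v_n)$ be a bounded positive sequence with $\limsup r_n/v_n=\infty$. There is a model, with $\E Y^2<\infty$, in which $\|\hP-\Psi\|_\Gamma^2$ is not $O_P(v_n)$. If the second term of (\ref{rate}) is not $O(v_n)$, the error $\epsilon$ can be taken Gaussian and independent of $X$.
\end{thm}

\noindent Thus a bounded sequence is a valid rate in all models exactly when it dominates $r_n$. The next result also settles the boundary case in which $r_n$ is bounded without tending to zero.

\begin{thm}\label{thm2}
The prediction error tends to zero in probability in every model if and only if
\begin{equation}\label{cond}
\liminf_{n\to\infty}\ \rho_n\min\big(n^{3/2},k_n^{6p}\big)>0 .
\end{equation}
If (\ref{cond}) fails, there is a model in which it is not even bounded in probability.
\end{thm}

\section{Some comments}\label{sec4}

(i) The rate is best read through
\begin{equation}\label{Delta}
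\Delta_n=\rho_n+\frac1{k_n^{2p}}+\frac{d_n}{n}+\frac1{n^2\rho_n},\qquad r_n\asymp\Delta_n\sqrt{\Delta_n/\rho_n}.
\end{equation}
The first three terms of $\Delta_n$ are the familiar squared biases and variance. By theorem \ref{thm1}, their sum (when bounded) is a valid rate in all models if and only if $k_n^{-2p}+d_n/n=O(\rho_n)$. The extra factor comes from the linear growth of $l_\alpha$. Suppose that the criterion gains $\Delta_n$ by making an error of size $\vartheta$ on curves of probability $\pi$. It will do so as long as $\rho_n\vartheta^2$ and $\pi\vartheta$ are small multiples of $\Delta_n$, and the prediction error is then $\pi\vartheta^2$. We show that such a gain can be supplied by the approximation error, by the noise, or by a single large response.

\noindent (ii) The two terms of (\ref{cond}) balance at $k_n\asymp n^{1/(4p)}$. Below this value, removing knots raises the minimal penalty. Truncating the basis is therefore no substitute for penalizing, in contrast with the case of a real covariate, where a penalized spline with few knots behaves like a regression spline (Claeskens \textit{et al.}, 2009). It is classical that projection alone may fail to recover the solution of an ill-posed equation (Seidman, 1980). Here the failure occurs already in the weak norm $\|\cdot\|_\Gamma$.

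\noindent (iii) Let $\zeta=\max(2p,2m+1)$. Taking $\rho_n\asymp n^{-\zeta/(\zeta+1)}$ and $k_n\asymp\rho_n^{-1/(2p)}$ gives
$$ \|\hP-\Psi\|_\Gamma^2=O_P\big(n^{-\zeta/(\zeta+1)}\big). $$
No tuning gives a better rate in all models: when $\Delta_n\le1$, (\ref{Delta}) yields $n\Delta_n\ge d_n\ge\Delta_n^{-1/\zeta}$. Hence the rate $n^{-2p/(2p+1)}$ of Stone (1982), which Cardot \textit{et al.} (2005) discuss without reaching it, holds with no further hypothesis on $X$. It is improved when $p<m+1/2$. The exponent is then the one found by Crambes, Kneip and Sarda (2009) for least squares without smoothness of the curves.

\noindent (iv) In their section 4, Cardot \textit{et al.} (2005) state their bound in a form equivalent to $O_P(k_n^{-2p}+k_n/(n\rho_n)+\rho_n)$, for $k_n\sim n^\beta$ and $\rho_n\sim n^{-\gamma}$. This needs an additional condition. Indeed, for $6p\beta<\gamma<1/2$ the bound tends to zero while (\ref{cond}) fails. By theorem \ref{thm1} (i), it suffices to add $k_n^{-2p}=O(\rho_n)$, which holds for the tuning that leads to their rate $n^{-2p/(4p+1)}$.

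\noindent (v) If a bound $B\ge C_0\|\Psi\|$ is known, one may truncate the predictions to $[-B,B]$. Lemma \ref{lem1} below shows that their mean squared error is then $O_P(\Delta_n)$, so that $n^2\rho_n\to\infty$ suffices for consistency. We also point out that our lower bounds for the last two terms of (\ref{rate}) use errors whose law depends on $X$, as $(H.4)$ allows. We do not determine the exact threshold within the smaller class of models with independent errors.

\section{Proof of theorems \ref{thm1} and \ref{thm2}}\label{sec5}

We drop the index $n$ from $k,\rho,d,\Delta$ and take $n$ large enough that $\rho\le1$. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. Let $\phi(t)=t^2$ for $|t|\le1$ and $\phi(t)=2|t|-1$ otherwise. This function is even, convex and $2$-Lipschitz, and
\begin{equation}\label{phi}
\begin{gathered}
\phi(t+t')\le2\phi(t)+2\phi(t'),\qquad t^2\le\max(1,|t|)\,\phi(t),\\
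|t|\le\phi(t)+\min\big(1,\sqrt{\phi(t)}\big).
\end{gathered}
\end{equation}
For $u$ in the Sobolev space $W^m$ of functions with $m$ derivatives in $L^2$, we set
$$ \Phi(u)=\E\,\phi(\langle u,X\rangle),\qquad \mathcal N(u)=\Phi(u)+\rho\|u^{(m)}\|^2 , $$
the expectation being over $X$ only. The upper bounds rest on two lemmas, proved in sections \ref{pl1} and \ref{pl24}.

\begin{lemme}\label{lem1}
If $\rho>0$, then $\mathcal N(\hP-\Psi)=O_P(\Delta)$ in every model.
\end{lemme}

\begin{lemme}\label{lem2}
In every model and for every $\eta>0$, there is $C_\eta$ such that
$\|u\|\le\eta\|u^{(m)}\|+C_\eta(1+\Phi(u))$ for all $u\in W^m$.
\end{lemme}

\noindent Let $u=\hP-\Psi$. By (\ref{phi}), $(H.1)$ and lemma \ref{lem2}, we have for every $\eta>0$
\begin{equation}\label{final}
\|u\|_\Gamma^2\le(1+C_0\|u\|)\Phi(u)\le\eta\,\|u^{(m)}\|\Phi(u)+C_\eta\big(1+\Phi(u)\big)\Phi(u).
\end{equation}
Lemma \ref{lem1} gives $\|u^{(m)}\|\Phi(u)=O_P(r_n)$. Since $\Delta\ge\rho$ and $\rho\Delta\to0$, we have $1+\Delta=O(\sqrt{\Delta/\rho})$. The last term of (\ref{final}) is therefore $O_P(r_n)$ as well, which proves theorem \ref{thm1} (i).

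As $d\le\rho^{-1/3}$, the third term of $r_n$ is at most $n^{-3/2}\rho^{-1}$. So (\ref{cond}) is equivalent to $\limsup r_n<\infty$. In that case $\Delta=O(\rho^{1/3})\to0$, and the right side of (\ref{final}) is $\eta$ times a tight sequence which does not depend on $\eta$, plus $o_P(1)$. This proves that (\ref{cond}) is sufficient. The rest of theorem \ref{thm2} is theorem \ref{thm1} (ii) with $v_n=1$.

\medskip

For theorem \ref{thm1} (ii), we build the model in stages, each of which is too rare to be observed at the sample sizes chosen earlier. This device is common in proofs of slow convergence (see Devroye, 1982). Rare covariates with high leverage are also used by Va\v{s}kevi\v{c}ius and Zhivotovskiy (2023) in lower bounds for least squares.

Let $F_0$ and $f_0$ be the distribution function and the density of the Gaussian law with variance $1$ such that $F_0(0)=\alpha$. Let $M_0=1+\int e^2f_0(e)\,de$, and let $\|\cdot\|_{C^p}$ be the H\"older norm associated with $(H.2)$.

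A \textit{scheme} consists of a $C^\infty$ slope $\Psi$ and finitely many \textit{cells}. Cell $g$ has a curve $x_g$ with $\|x_g\|\le1$, a mass $\pi_g>0$, and two continuous densities $f_g^{+},f_g^{-}$. These densities give probability $\alpha$ to $]-\infty,0]$ and take the value $f_0(0)$ at $0$; they equal $f_0$ unless otherwise stated. An observation falls in cell $g$ with probability $\pi_g$. It then receives a uniform random sign $\sigma$, we set $X=\sigma x_g$, and $\epsilon$ is drawn from $f_g^\sigma$. With the remaining probability, $X=0$ and $\epsilon$ has density $f_0$. In all cases $Y=\langle\Psi,X\rangle+\epsilon$. The prediction error in a scheme is $\sum_g\pi_g\langle\hP-\Psi,x_g\rangle^2$.

A \textit{$\tau$-extension} of a scheme is obtained by the following two operations.
\begin{itemize}
\item We add cells of total mass at most $\tau$, which contribute at most $M_0\tau$ to $\E\epsilon^2$ and whose densities are within $\tau$ of $f_0$ on $[-1,1]$.
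\item We add to the slope a $C^\infty$ function $z$, with $\|z\|_{C^p}\le\tau$, which is orthogonal to the curves of the old cells.
\end{itemize}
The following lemma is proved in section \ref{pl3}.

\begin{lemme}\label{lem3}
Let $(v_n)$ be as in theorem \ref{thm1} (ii). There is $c_\alpha>0$, depending only on $\alpha$, with the following property. For every scheme of total mass at most $1/2$, every $\tau\in\,]0,1/2]$ and every $A>0$, there are $n>A$ and a $\tau$-extension in which, with probability at least $c_\alpha$, all minimizers of $Q_n$ have prediction error at least $Av_n$. If the second term of (\ref{rate}) is not $O(v_n)$, all new densities can be taken equal to $f_0$.
\end{lemme}

\noindent Let $(b_j)$ be an orthonormal basis of $L^2([0,1])$. We start from the scheme with no cell and zero slope, and from $n_0=2$. At stage $j\ge1$, put $\tau_j=2^{-j-1}/n_{j-1}$ and add a cell with curve $b_j$ and mass $\tau_j$. Then apply lemma \ref{lem3} with $\tau=\tau_j$ and $A=n_{j-1}$. This gives $n_j>n_{j-1}$ and a scheme $\mathcal P_j$ with slope $\Psi_j$. The total mass never exceeds $\sum_j2\tau_j\le1/2$.

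Consider the law defined by all the cells together and by $\Psi=\lim\Psi_j$, the limit existing in $C^p$. The curve $X$ is symmetric and bounded, $\E Y^2<\infty$, and $(H.3)$ holds because of the cells $b_j$. Each stage introduces finitely many continuous densities, all within $\tau_j\to0$ of $f_0$ on $[-1,1]$. The whole family is thus equicontinuous at $0$. So are its mixtures, which arise if several cells share a curve, and $(H.4)$ follows. We have therefore defined a model.

The function $\Psi-\Psi_j$ is orthogonal to the curves of $\mathcal P_j$, and the later cells have total mass at most $2^{-j}/n_j$. Hence samples of size $n_j$ from the model and from $\mathcal P_j$ can be coupled so as to coincide with probability at least $1-2^{-j}$. Moreover, the prediction error of any function is at least as large in the model as in $\mathcal P_j$. For $n=n_j$, we get
$$ P\big(\|\hP-\Psi\|_\Gamma^2\ge n_{j-1}v_{n_j}\big)\ge c_\alpha-2^{-j}, $$
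which proves theorem \ref{thm1} (ii).

\subsection{Proof of lemma \ref{lem1}}\label{pl1}

We use two further lemmas. The first is well known (see Huang and Su, 2021); a short proof is included in section \ref{pl24}. The second, proved in section \ref{pl5}, is what allows $\rho$ to be much smaller than $1/n$. We write $|\cdot|$ for Euclidean norms.

\begin{lemme}\label{lem4}
The space $\Sk$ has an orthonormal basis $\varphi_1,\dots,\varphi_{k+q}$ such that $\langle\varphi_i^{(m)},\varphi_j^{(m)}\rangle=\mu_j\ind_{\{i=j\}}$, where $\mu_j=0$ for $j\le m$ and $cj^{2m}\le\mu_j\le Cj^{2m}$ for $j>m$. The constants depend only on $m$ and $q$.
\end{lemme}

\begin{lemme}\label{lem5}
Let $x_1,\dots,x_n\in\R^K$ satisfy $|x_i|\le1$, let $R>0$ and $S\ge0$, and set
$$ T=\Big\{(u\cdot x_i)_{i\le n}\ :\ u\in\R^K,\ \sum_jj^{2m}u_j^2\le R^2,\ \sum_i\phi(u\cdot x_i)\le S\Big\}. $$
If $Z$ is standard Gaussian in $\R^n$, then for every integer $N\ge1$
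$$ \E\sup_{t\in T}Z\cdot t\le C\Big(\sqrt{SR\log(3+S/R)}+\sqrt{SN}+\sqrt n\,RN^{-m}\ind_{\{N<K\}}\Big), $$
where $C$ is an absolute constant.
\end{lemme}

\noindent Fix $L\ge1$, and let $s=L\Delta$ and $\mathcal U=\{u\in\Sk:\mathcal N(u)\le s\}$. We take $n$ so large that $\rho s\le1$; the constants below do not depend on $L$. As $1+s\le2\sqrt{s/\rho}$, lemmas \ref{lem2} and \ref{lem4} give, for $u\in\mathcal U$,
$$ C_0^2\sum_jj^{2m}\langle u,\varphi_j\rangle^2\le R^2,\qquad\text{with } R=C\sqrt{s/\rho}. $$
With independent uniform signs $\sigma_i$, define
$$ \mathcal R=\E\sup_{u\in\mathcal U}\Big|\sum_i\sigma_i\langle u,X_i\rangle\Big|<\infty,\qquad S=\sup_{u\in\mathcal U}\sum_i\phi(\langle u,X_i\rangle). $$
The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, lemma 6.3 and theorem 4.12) give $\E S\le ns+8\mathcal R$.

Conditionally on the curves, we apply lemma \ref{lem5} to $x_i=(\langle\varphi_j,X_i\rangle/C_0)_{j\le k+q}$. We take $N=k+q$ if $d=k$. Otherwise we take $N=\lceil d\rceil$, so that $N^{-2m}\le\rho N$. In both cases $N\le Cd$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, and $\sqrt{y\log(3+y)}\le\eta y+C_\eta$ for $y\ge0$. Hence, for every $\eta>0$,
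$$ \mathcal R\le\eta\,(\E S+n\rho R^2)+C_\eta(R+d). $$
We have $n\rho R^2\le Cns$. By the definition of $\Delta$, we also have $d/(ns)\le1/L$ and $R/(ns)=C(n^2\rho s)^{-1/2}\le CL^{-1/2}$. Absorbing $8\eta\mathcal R$ in the left side and renaming $\eta$, we obtain
\begin{equation}\label{rad}
\mathcal R/(ns)\le\eta+C_\eta L^{-1/2}\qquad\text{for every }\eta>0.
\end{equation}

By $(H.2)$, there is $\Psi^\star\in\Sk$ with $\|\Psi^\star-\Psi\|\le Ck^{-p}$ and $\|\Psi^{\star(m)}\|\le C$ (Schumaker, 1981, chapter 6). In particular $\mathcal N(\Psi^\star-\Psi)\le C\Delta$. By $(H.4)$, the densities $f_x$ are uniformly bounded below on a fixed neighbourhood of $0$. They are also uniformly bounded above there, since their oscillation is bounded and their integral is one. Writing $F_x$ for the distribution function of $f_x$, we deduce that for all real $t$
$$ c\,\phi(t)\le\E\big[l_\alpha(\epsilon-t)-l_\alpha(\epsilon)\mid X=x\big]=2\int_0^t(F_x(e)-\alpha)\,de\le Ct^2 . $$
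Let $D_n(u)=Q_n(\Psi^\star+u)-Q_n(\Psi^\star)$. With (\ref{phi}), it follows that
\begin{align*}
\E D_n(u)&\ge c\,\Phi(u+\Psi^\star-\Psi)-Ck^{-2p}+\tfrac12\rho\|u^{(m)}\|^2-2\rho\|\Psi^{\star(m)}\|^2\\
&\ge c_1\mathcal N(u)-C\Delta
\end{align*}
for some $c_1>0$. Since $l_\alpha$ is $2$-Lipschitz, symmetrization and contraction also give $\E\sup_{\mathcal U}|D_n-\E D_n|\le8\mathcal R/n$.

Suppose that a minimizer satisfies $\mathcal N(\hP-\Psi^\star)\ge s$. Some $u$ on the segment from $0$ to $\hP-\Psi^\star$ has $\mathcal N(u)=s$, and $D_n(u)\le0$ by convexity. For large $L$, this forces $\sup_{\mathcal U}|D_n-\E D_n|\ge c_1s/2$. By Markov's inequality and (\ref{rad}), the probability of this event is at most $16(\eta+C_\eta L^{-1/2})/c_1$. Choosing $\eta$ small and then $L$ large, we get $\mathcal N(\hP-\Psi^\star)=O_P(\Delta)$. Lemma \ref{lem1} follows by (\ref{phi}).

\subsection{Proof of lemma \ref{lem5}}\label{pl5}

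The set $T$ is convex and symmetric. Its elements satisfy $|t|_\infty\le R$ and, by (\ref{phi}),
\begin{equation}\label{interp}
|t|^2\le S\max(1,|t|_\infty).
\end{equation}

\noindent\textit{Step 1: elements of small norm.} Let $B$ be the $n\times K$ matrix with entries $x_{ij}j^{-m}$. Each $t\in T$ is $Bv$ for some $v$ with $|v|\le R$. If $\Pi$ is the orthogonal projection onto the span of the first $\min(N,K)$ columns of $B$, then $Z\cdot t\le|\Pi Z||t|+R|B^\top(I-\Pi)Z|$. The Hilbert--Schmidt norm of $(I-\Pi)B$ is at most $\sqrt nN^{-m}\ind_{\{N<K\}}$. Thus
\begin{equation}\label{local}
\E\sup_{t\in T,\ |t|^2\le2S}Z\cdot t\le\sqrt{2SN}+\sqrt n\,RN^{-m}\ind_{\{N<K\}}.
\end{equation}
In view of (\ref{interp}), this proves the lemma when $R\le1$. From now on $R>1$.

\medskip

\noindent\textit{Step 2: few coordinates can be large.} For $1\le\delta\le R$, let $I=\{i:\sup_{t\in T}|t_i|>\delta\}$, and let $n_\delta$ be its cardinality. We claim that
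\begin{equation}\label{count}
n_\delta\le C\,(S/R)(R/\delta)^5 .
\end{equation}
For each $i\in I$, choose $u^i$ satisfying the two constraints in the definition of $T$ and such that $u^i\cdot x_i>\delta$. The matrix $M=(u^i\cdot x_l)_{i,l\in I}$ has trace at least $\delta n_\delta$. By (\ref{phi}) and the Cauchy--Schwarz inequality, its rows have $\ell^1$ norm at most $b=S+\sqrt{Sn_\delta}$. So its complex eigenvalues $\lambda_j$ have modulus at most $b$.

On the other hand, $M=U\,\mathrm{diag}(j^{-m})\,V^\top$, where $U=(j^mu^i_j)$ and $V=(x_{lj})$ have Hilbert--Schmidt norms at most $R\sqrt{n_\delta}$ and $\sqrt{n_\delta}$. Their $j$-th singular values are at most these norms divided by $\sqrt j$. The singular values of $M$ therefore satisfy
$$ s_{3j-2}(M)\le s_j(U)\,j^{-m}s_j(V)\le Rn_\delta\,j^{-2}. $$
Weyl's inequality states that $\sum|\lambda_j|^a\le\sum s_j(M)^a$ for every $a>0$ (Bhatia, 1997, theorem II.3.6). We use it with $a=2/3$, the exponent familiar from Grothendieck's trace theorem, and get
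$$ \delta n_\delta\le\sum_j|\lambda_j|\le b^{1/3}\sum_js_j(M)^{2/3}\le Cb^{1/3}(Rn_\delta)^{2/3}. $$
So $n_\delta\le C(S+\sqrt{Sn_\delta})R^2\delta^{-3}$, whence $n_\delta\le CS(R^2\delta^{-3}+R^4\delta^{-6})$. This gives (\ref{count}), since $1\le\delta\le R$.

\medskip

\noindent\textit{Step 3: covering.} We use two classical estimates. The ellipsoid $\{\sum j^2u_j^2\le R^2\}$ can be covered by $\exp(CR/a)$ Euclidean balls of radius $a$ (Kolmogorov and Tikhomirov, 1961). A Euclidean ball of radius $a$ can be covered by $\exp\{C(a/\delta)^2(\E\|Z'\|_*)^2\}$ balls of radius $\delta$ for any semi-norm $\|\cdot\|_*$, where $Z'$ is standard Gaussian in $\R^K$ (dual Sudakov inequality; Ledoux and Talagrand, 1991, section 3.3).

Take $\|u\|_*=\max_{i\in I}|u\cdot x_i|$, for which $(\E\|Z'\|_*)^2\le C\log(3+n_\delta)$, and $a=R^{1/3}\delta^{2/3}$. The coordinates outside $I$ are bounded by $\delta$ on $T$. By (\ref{count}), we can thus partition $T$ into at most
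$$ \exp\big\{C(R/\delta)^{2/3}\log(3R/\delta)\log(3+S/R)\big\} $$
pieces of diameter at most $2\delta$ for $|\cdot|_\infty$. If $t$ and $t'$ lie in the same piece, then $(t-t')/2\in T$, and (\ref{interp}) gives $|t-t'|\le2\sqrt{S\delta}$.

\medskip

\noindent\textit{Step 4: chaining.} We use these partitions for $\delta=R2^{-l}$, $0\le l\le l_0$, where $1\le R2^{-l_0}<2$. Choose a point in each piece, let $P_lt$ be the point chosen in the piece of level $l$ that contains $t$, and let $P_{-1}t=0$. Then $|P_lt-P_{l-1}t|\le C\sqrt{SR2^{-l}}$. Bounding the expected maximum of finitely many Gaussian variables at each level, we find
\begin{align*}
\E\sup_{t\in T}Z\cdot P_{l_0}t&\le C\sum_{l\ge0}\sqrt{SR2^{-l}}\;2^{l/3}\sqrt{(l+1)\log(3+S/R)}\\
&\le C\sqrt{SR\log(3+S/R)}.
\end{align*}
Finally, $(t-P_{l_0}t)/2$ belongs to $T$ and has squared norm at most $2S$, so (\ref{local}) applies to it. This proves lemma \ref{lem5}.

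\subsection{Proof of lemma \ref{lem3}}\label{pl3}

Let $x_1,\dots,x_J$ be the curves of the given scheme and $\Psi$ its slope. The constants $c,C$ may now depend on the scheme and on $\tau$. The next lemma, proved in section \ref{pl6}, provides coordinates on which the old cells have no influence.

\begin{lemme}\label{lem6}
There is $\Lambda>0$, depending only on $J,m,q$, with the following property. Let $0\le D\le k-J-2$, and let $\lambda_l\ge\Lambda(l+1)^{2m}$ for $0\le l\le D$. There are $y_0,\dots,y_D\in\Sk$, orthogonal to $\Psi$ and of norm at most $1/2$, a subspace $\mathcal W\subset\Sk$, and a linear bijection $u\mapsto(w,\theta)$ from $\Sk$ onto $\mathcal W\times\R^{D+1}$ such that, for all $l\le D$ and $g\le J$,
$$ \theta_l=\langle u,y_l\rangle,\qquad\langle u,x_g\rangle=\langle w,x_g\rangle,\qquad\|u^{(m)}\|^2=\|w^{(m)}\|^2+\sum_{l=0}^D\lambda_l\theta_l^2 . $$
\end{lemme}

\noindent We always take $\lambda_0=\Lambda$. Three of our four constructions have the following form. We add a \textit{test cell} with curve $y_0$ and mass $\pi_0$. We also add \textit{source cells}, whose curves are $\kappa y_0$ plus either some $y_l$ with $l\ge1$ or a function orthogonal to $\Sk$. The increment of the slope is orthogonal to $\Sk$, so that the true quantile at $y_0$ is zero.

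By lemma \ref{lem6}, the criterion is then a function of $w$ plus a function of $\theta$. After minimizing over $\theta_1,\dots,\theta_D$, we see that $\widehat\theta_0=\langle\hP,y_0\rangle$ minimizes
\begin{equation}\label{profile}
H(\kappa\theta_0)+H_0(\theta_0)+\rho\Lambda\theta_0^2 .
\end{equation}
The random convex functions $H$ and $H_0$ come from the source cells and the test cell respectively, and the law of $H$ does not depend on $\kappa$ or $\pi_0$. Derivatives of convex functions are taken on the right.

Suppose that, for some positive numbers $s,\mathcal E,\beta$,
\begin{equation}\label{push}
P\big(sH'(s)\le-\mathcal E\big)\ge\beta .
\end{equation}
Let $\vartheta=\sqrt{\mathcal E/(8\Lambda\rho)}$, or let $\vartheta$ be arbitrarily large if $\rho=0$, and suppose that $\vartheta\ge s$. Choose $\kappa=s/\vartheta\le1$ and $\pi_0=\beta\mathcal E/(8\vartheta)$. If $N_0$ observations fall in the test cell, then $|H_0'|\le2N_0/n$. By Markov's inequality, this bound exceeds $\mathcal E/(2\vartheta)$ with probability at most $\beta/2$. So, with probability at least $\beta/2$, the derivative of (\ref{profile}) at $\vartheta$ is at most $(-\mathcal E+\mathcal E/2+\mathcal E/4)/\vartheta<0$. On this event every minimizer has $\widehat\theta_0\ge\vartheta$, and its prediction error is at least
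\begin{equation}\label{ampl}
\pi_0\vartheta^2=\beta\mathcal E\vartheta/8=c\,\mathcal E^{3/2}\rho^{-1/2}
\end{equation}
(an arbitrarily large number if $\rho=0$). In each construction $\mathcal E/s\to0$. Hence $\pi_0\to0$, and the test cell is compatible with the definition of a $\tau$-extension for large $n$.

At least one of the four cases below occurs along a subsequence. Indeed, if the first two occur along no subsequence, then $n^{-3}\rho^{-2}=O(v_n)=O(1)$, and one of the two remaining terms of $r_n$ is not $O(v_n)$. We use case 1 whenever it occurs. It suffices to produce in each case a lower bound whose ratio to $v_n$ tends to infinity, with a probability bounded below in terms of $\alpha$ only. We fix a $C^\infty$ probability density $\chi$ supported in $[1,2]$.

\medskip

\noindent\textit{Case 1 (approximation error): $k^{-3p}\rho^{-1/2}/v_n\to\infty$, where $\rho=0$ is allowed.}
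Fix a space of dimension $J+2$ of $C^\infty$ functions which have compact support in $]0,1[$ and are orthogonal to the polynomials of degree at most $q$. For each $k$, it contains $\omega$ with $\|\omega\|=1$ such that $z_k(t)=\omega(kt-\lfloor kt\rfloor)$ is orthogonal to $x_1,\dots,x_J$ and $\Psi$. The function $z_k$ has norm one and is orthogonal to $\Sk$. Its derivatives of order $j\le p'+1$ are bounded by $Ck^j$, so that $\|z_k\|_{C^p}\le Ck^p$.

Take $D=0$ and $s=ck^{-p}$, with $c$ so small that $\|4sz_k\|_{C^p}\le\tau$. Add $4sz_k$ to the slope, and use one source cell with curve $z_k/2+\kappa y_0$ and mass $\tau/2$. In this cell $Y_i=2s\sigma_i+\epsilon_i$. Summing over its observations, we have almost surely
$$ H(t)=\frac1n\sum l_\alpha\big(\epsilon_i-\sigma_i(t-2s)\big),\qquad H'(s)=\frac2n\sum\sigma_i\big(\ind_{\{\epsilon_i\le-\sigma_is\}}-\alpha\big). $$
Thus $\E H'(s)=\frac\tau2(F_0(-s)-F_0(s))\le-cs$. Moreover $H'(s)$ is an average of $n$ independent, identically distributed and bounded variables, whose variance tends to $2\tau\alpha(1-\alpha)$. By the Berry--Esseen theorem, it is below its mean with probability tending to $1/2$. So (\ref{push}) holds with $\beta=1/3$ and $\mathcal E=cs^2$. We have $\vartheta\ge s$ for large $n$ because $\rho\to0$, and (\ref{ampl}) is of order $k^{-3p}\rho^{-1/2}$. Only the density $f_0$ has been used.

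\medskip

\noindent\textit{Case 2 (one large response): $\rho>0$ and $a_n/v_n\to\infty$, where $a_n=n^{-3}\rho^{-2}$.}
Take $D=0$ and $s=c\min\{(n\rho)^{-1},\sqrt n\}$, and leave the slope unchanged. Let $\gamma>0$, depending only on $\alpha$, satisfy $\gamma\chi\le f_0$. Use one source cell with curve $\kappa y_0$, mass $1/n$ and densities
$$ f^{\pm}(e)=f_0(e)-\gamma\chi(e)+\gamma\chi(e-s). $$
They coincide with $f_0$ on $]-\infty,1]$. The cell contributes at most $(M_0+(s+2)^2)/n$ to $\E\epsilon^2$, which is less than $\tau/2$ for small $c$ and large $n$.

With probability at least $(1-1/n)^{n-1}\gamma/2\ge\gamma/6$, this cell contains exactly one observation, whose sign is $+$ and whose error exceeds $s$. Then $H'(s)=-2\alpha/n$. So (\ref{push}) holds with $\beta=\gamma/6$ and $\mathcal E=2\alpha s/n$. The condition $\vartheta\ge s$ reads $s\le\alpha/(4\Lambda n\rho)$, and holds for small $c$. The bound (\ref{ampl}) is of order $\min(a_n,a_n^{1/4})$. Its ratio to $v_n$ tends to infinity because $(v_n)$ is bounded.

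\medskip

\noindent\textit{Case 3 (noise): $\rho\ge cn^{-3/2}$ and $(d/n)^{3/2}\rho^{-1/2}/v_n\to\infty$.}
Here $d\to\infty$ and $d\le\rho^{-1/3}\le C\sqrt n$. Put
$$ D=\lfloor cd\rfloor,\qquad\pi_1=\frac{\tau}{2D},\qquad\lambda_1=\dots=\lambda_D=\frac{\pi_1}{\rho},\qquad h=(n\pi_1)^{-1/2}. $$
Since $d\le k$ and $\rho d^{2m+1}\le1$, lemma \ref{lem6} applies when $c$ is small. Note that $h^2\asymp d/n\to0$. We leave the slope unchanged and use $D$ source cells with curves $y_l+\kappa y_0$, each of mass $\pi_1$. Given the sign $\sigma$, the error in these cells has distribution function
$$ F^\sigma(e)=F_0(e)-\sigma\,b\,h\,\chi(\sigma e/h), $$
where the constant $b>0$ satisfies $b\sup|\chi'|\le\min(\tau,\min_{[-1,1]}f_0)$. For $h\le1/2$, the densities $f_0(e)-b\chi'(\sigma e/h)$ have all the required properties.

Let $L_l(t)=n^{-1}\sum l_\alpha(\epsilon_i-\sigma_it)$, the sum being over cell $l$. Then
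$$ H(s)=\sum_{l=1}^D\min_{t\in\R}\big\{L_l(t)+\pi_1(t-s)^2\big\}. $$
The $l$-th minimum is attained at a unique point $t_l(s)$, which is nondecreasing in $s$, and the derivative of this minimum is $2\pi_1(s-t_l(s))$. Let $\xi_l=t_l(0)/h$, and let $\bar\xi$ be the average of $\xi_1,\dots,\xi_D$. For $s\ge0$ we get
\begin{equation}\label{Hprime}
H'(s)\le\tau\,(s-h\bar\xi).
\end{equation}

We now show that $\bar\xi$ has a positive limit. Let $N_l$ be the number of observations in cell $l$. Its mean is $h^{-2}\ge c\sqrt n$, so Bernstein's inequality gives $\max_l|h^2N_l-1|\le n^{-1/8}$ with probability tending to one. We condition on an allocation of the observations to the cells which has this property. The $\xi_l$ are then independent, and the limits below are uniform in $l$ and in the allocation.

The function $U_l(y)=L_l'(hy)/(2\pi_1h)$ is nondecreasing, and $\xi_l\le y$ if and only if $U_l(y)+y\ge0$. In particular $|\xi_l|\le|U_l(0)|$. For fixed $y$, we have almost surely
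$$ U_l(y)=h\sum_{i\text{ in cell }l}\sigma_i\big(\ind_{\{\epsilon_i\le\sigma_ihy\}}-\alpha\big). $$
For $y=0$ the summands are centered, so that $\E\xi_l^2\le h^2N_l\,\alpha(1-\alpha)\le1$. For general $y$, they have mean $h(f_0(0)y-b\chi(y)+o(1))$ and variance $\alpha(1-\alpha)+o(1)$. Let $G$ be the centered Gaussian distribution function with variance $\alpha(1-\alpha)$, and let $a=1+f_0(0)$. The central limit theorem gives
$$ P(\xi_l\le y)\longrightarrow G\big(ay-b\chi(y)\big). $$
The second moments are bounded, and $y\mapsto G(ay)$ is the distribution function of a centered law. Therefore
$$ \E\xi_l\longrightarrow\mu=\int_\R\big[G(ay)-G(ay-b\chi(y))\big]\,dy>0 . $$
As $D\to\infty$, Chebyshev's inequality shows that $\bar\xi\ge\mu/2$ with probability tending to one. By (\ref{Hprime}), relation (\ref{push}) holds with $s=\mu h/4$, $\mathcal E=\tau s^2\asymp d/n$ and $\beta=1/2$. Again $\vartheta\ge s$ for large $n$, and (\ref{ampl}) is of order $(d/n)^{3/2}\rho^{-1/2}$.

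\medskip

\noindent\textit{Case 4 (shrinkage): $\rho/v_n\to\infty$.}
Here we argue directly. Let $z$ be the function $z_1$ of case 1, and let $b=\tau/\|z\|_{C^p}$. Since $z$ has norm one and is orthogonal to the polynomials of degree less than $m$, Taylor's formula gives $|\langle u,z\rangle|\le\|u^{(m)}\|$ for $u\in W^m$. Add one cell with curve $z$ and mass $\pi_0=b\rho/16$, and consider the two extensions with slopes $\Psi^\pm=\Psi\pm bz$. We couple them by using the same curves and errors.

Let $Q^0$ be the criterion (\ref{crit}) without the terms of the $N_0$ observations in the new cell. It is the same in both extensions; let $\Psi^0$ be a minimizer. In either extension, for any minimizer $\hP$ of $Q_n$, the function $u=\hP-\Psi^0$ satisfies
$$ \rho\langle u,z\rangle^2\le\rho\|u^{(m)}\|^2\le Q^0(\hP)-Q^0(\Psi^0)\le\frac{2N_0}{n}|\langle u,z\rangle| . $$
The middle inequality holds because $Q^0$ is a convex function plus the quadratic penalty, and the last one because $Q_n(\hP)\le Q_n(\Psi^0)$. Thus $|\langle u,z\rangle|\le2N_0/(n\rho)$, which is at most $b/2$ with probability at least $3/4$. For one of the two signs, $|\langle\Psi^0-\Psi^\pm,z\rangle|\ge b$ with probability at least $1/2$. In that extension, with probability at least $1/4$, the prediction error is at least $\pi_0b^2/4=c\rho$. This completes the proof of lemma \ref{lem3}.

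\subsection{Proof of lemma \ref{lem6}}\label{pl6}

Let $\mathbf G$ be the operator on $\Sk$ defined by $\mathbf G\varphi_j=\mu_j\varphi_j$, so that $\langle\mathbf Gu,v\rangle=\langle u^{(m)},v^{(m)}\rangle$. For $l=0,\dots,D$ in turn, choose a nonzero $\psi_l$ in the span of $\varphi_{m+1},\dots,\varphi_{m+J+l+2}$ which satisfies the $J+l+1$ linear conditions
$$ \langle\psi_l,x_g\rangle=0\quad(g\le J),\qquad\langle\mathbf G\psi_l,\Psi\rangle=0,\qquad\langle\mathbf G\psi_l,\psi_i\rangle=0\quad(0\le i<l). $$
Normalize it by $\langle\mathbf G\psi_l,\psi_l\rangle=\lambda_l$, and put $y_l=\mathbf G\psi_l/\lambda_l$. By lemma \ref{lem4}, we have $\|y_l\|^2\le C(m+J+l+2)^{2m}/\lambda_l$, which is at most $1/4$ when $\Lambda$ is large enough.

Let $\mathcal W$ be the orthogonal complement of $y_0,\dots,y_D$ in $\Sk$. Since $\langle\psi_i,y_l\rangle=\ind_{\{i=l\}}$, each $u\in\Sk$ has a unique decomposition $u=w+\sum_l\theta_l\psi_l$ with $w\in\mathcal W$, and $\theta_l=\langle u,y_l\rangle$. The terms of this decomposition are mutually orthogonal for the form $\langle\mathbf G\cdot,\cdot\rangle$, and the $\psi_l$ are orthogonal to the $x_g$. This gives the stated identities.

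\subsection{Proof of lemmas \ref{lem2} and \ref{lem4}}\label{pl24}

By (\ref{phi}), lemma \ref{lem2} follows from the inequality $\|u\|\le\eta\|u^{(m)}\|+C_\eta\E|\langle u,X\rangle|$. If this failed for every constant $C_\eta$, there would be functions $u_j$ with $\|u_j\|=1$, $\|u_j^{(m)}\|\le1/\eta$ and $\E|\langle u_j,X\rangle|\to0$. The embedding of $W^m$ in $L^2$ is compact, so a subsequence would converge in $L^2$ to some $u$ of norm one. By $(H.1)$ we would have $\E|\langle u,X\rangle|=0$, which contradicts $(H.3)$.

For lemma \ref{lem4}, we diagonalize the quadratic form $\|u^{(m)}\|^2$ on $\Sk$, with eigenvalues in increasing order. Its kernel consists of the polynomials of degree less than $m$. If $u$ is orthogonal to the piecewise polynomials of degree less than $m$ on $N$ equal intervals, Taylor's formula gives $\|u\|\le N^{-m}\|u^{(m)}\|$. These are $Nm$ linear conditions, so $\mu_{Nm+1}\ge N^{2m}$ by the min-max principle. This gives the lower bound.

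For the upper bound, let $j\le k+q$ and $N=\min(j,k)$. The splines whose interior knots are $\lfloor ik/N\rfloor/k$, $0<i<N$, form a subspace of $\Sk$ of dimension $N+q\ge j$. They are polynomials of degree at most $q$ on intervals of length at least $1/(2N)$, so they satisfy $\|u^{(m)}\|\le CN^m\|u\|$. Hence $\mu_j\le Cj^{2m}$.

\section*{Bibliography}

\begin{description}

\item Bhatia, R. (1997). \textit{Matrix Analysis}. Springer.

\item Cardot, H., Crambes, C. and Sarda, P. (2005). Quantile Regression when the Covariates are Functions. \textit{J. Nonparametr. Stat.}, \textbf{17}, 841-856. arXiv:math/0703056.

\item Christmann, A. and Steinwart, I. (2007). Consistency and Robustness of Kernel-Based Regression in Convex Risk Minimization. \textit{Bernoulli}, \textbf{13}, 799-819.

\item Claeskens, G., Krivobokova, T. and Opsomer, J.D. (2009). Asymptotic Properties of Penalized Spline Estimators. \textit{Biometrika}, \textbf{96}, 529-544.

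\item Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing Splines Estimators for Functional Linear Regression. \textit{Ann. Statist.}, \textbf{37}, 35-72.

\item Devroye, L. (1982). Any Discrimination Rule Can Have an Arbitrarily Bad Probability of Error for Finite Sample Size. \textit{IEEE Trans. Pattern Anal. Mach. Intell.}, \textbf{4}, 154-157.

\item He, X. and Shi, P. (1994). Convergence Rate of $B$-Spline Estimators of Nonparametric Conditional Quantile Functions. \textit{J. Nonparametr. Stat.}, \textbf{3}, 299-308.

\item Huang, J.Z. and Su, Y. (2021). Asymptotic Properties of Penalized Spline Estimators in Concave Extended Linear Models: Rates of Convergence. \textit{Ann. Statist.}, \textbf{49}, 3383-3407.

\item Kalogridis, I. and Van Aelst, S. (2019). M-type Penalized Splines for Functional Linear Regression. arXiv:1908.08760, version of October 2019.

\item Kato, K. (2012). Estimation in Functional Linear Quantile Regression. \textit{Ann. Statist.}, \textbf{40}, 3108-3136.

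\item Koenker, R. and Bassett, G. (1978). Regression Quantiles. \textit{Econometrica}, \textbf{46}, 33-50.

\item K\"ohler, H. (2023). On the Connection between $L_p$ and Risk Consistency and its Implications on Regularized Kernel Methods. arXiv:2303.15210.

\item Kolmogorov, A.N. and Tikhomirov, V.M. (1961). $\varepsilon$-Entropy and $\varepsilon$-Capacity of Sets in Functional Spaces. \textit{Amer. Math. Soc. Transl. (2)}, \textbf{17}, 277-364.

\item Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.

\item Li, R., Lu, W., Zhu, Z. and Lian, H. (2021). Optimal Prediction of Quantile Functional Linear Regression in Reproducing Kernel Hilbert Spaces. \textit{J. Statist. Plann. Inference}, \textbf{211}, 162-170.

\item Mourtada, J. and Rosasco, L. (2022). An Elementary Analysis of Ridge Regression with Random Design. arXiv:2203.08564.

\item Sang, P., Shang, Z. and Du, P. (2022). Statistical Inference for Functional Linear Quantile Regression. arXiv:2202.11747.

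\item Schumaker, L.L. (1981). \textit{Spline Functions: Basic Theory}. Wiley.

\item Seidman, T.I. (1980). Nonconvergence Results for the Application of Least-Squares Estimation to Ill-Posed Problems. \textit{J. Optim. Theory Appl.}, \textbf{30}, 535-547.

\item Stone, C.J. (1982). Optimal Global Rates of Convergence for Nonparametric Regression. \textit{Ann. Statist.}, \textbf{10}, 1040-1053.

\item Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2023). Suboptimality of Constrained Least Squares and Improvements via Non-Linear Predictors. \textit{Bernoulli}, \textbf{29}, 473-495.

\item Yoshida, T. (2012). Asymptotics for Penalized Spline Estimators in Quantile Regression. arXiv:1209.1156.

\item Zhang, N., Liu, P., Kong, L., Jiang, B. and Huang, J.Z. (2024). Functional Linear Quantile Regression on a Two-Dimensional Domain. \textit{Bernoulli}, \textbf{30}(3).

\end{description}

\end{document}
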